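# A direct proof of a corrected Park–Kim risk bound for wavelet regression with a jump in a random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park and Kim (2006) stated a rate for the mean integrated squared error of a block thresholding estimator of a regression function with one jump. The noise is Gaussian and the design is random, with a Lipschitz quantile function $F^{-1}$. We give a direct proof of this rate, for their whole range of Besov indices, when the smooth part of the function composed with $F^{-1}$ lies in a Besov ball. Their argument uses this condition without stating it. The condition is automatic for the uniform design, and for every design with Lipschitz $F^{-1}$ when $\max(1/2,1/p)<s<1$. It cannot be dropped: for every $s>1$ the original statement is false. The proof requires no accuracy of the estimated location or size of the jump. It rests on a deterministic thresholding inequality and on the fact that sampling at ordered points does not increase $p$-variation.

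*Keywords:* Besov space; Block thresholding; Design transformation; Jump point; $p$-variation; Random design.

## 1. Introduction

Consider the regression model

$$Y_i=g(X_i)+\varepsilon_i,\quad 1\le i\le n,\qquad g=f+\Delta 1_{[\tau,1]}. \tag{1}$$

The errors are independent $N(0,\sigma^2)$ variables, independent of the design, and $\sigma>0$ is known. The $X_i$ are independent with distribution function $F$. Throughout, $F$ is an increasing homeomorphism of $[0,1]$ and $F^{-1}$ is Lipschitz.

Park and Kim (2006) estimate $g$ by moving the design to a regular grid, removing an estimated jump, applying the BlockJS rule of Cai (1999), and restoring the jump. Call the result $\hat g$. For indices

$$\tfrac12<s<r,\qquad 1\le p,q\le\infty,\qquad sp\ge1, \tag{2}$$

where $r$ is the regularity of the wavelet, put

$$\rho_n=n^{-\frac{2s}{1+2s}}(\log n)^{\frac{(2/p-1)_+}{1+2s}} . \tag{3}$$

Their main result, Theorem 3, asserts that

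$$\sup_{f\in B^s_{p,q}(M)}E\int_0^1(\hat g-g)^2\,dx=O(\rho_n). \tag{4}$$

As printed, this assertion is too strong. Its proof applies Cai's theorem to $\gamma=f\circ F^{-1}$, which need not be as smooth as $f$, and we give counterexamples. We prove the rate on all of (2) whenever $\gamma$ lies in a Besov ball. This gives (4) itself on all of (2) for uniform and sufficiently smooth designs. With only the Lipschitz assumption, it gives (4) for every triple with $s\ne1$ for which (4) is true. Part of the line $s=1$ remains undecided under that assumption alone.

The original proof, the only one we know of, has four inputs: a rate for the jump location adapted from Wang (1995), a rate for the jump size, moment expansions for order statistics, and Cai's risk theorem. It then splits the risk into seven terms to compare thresholding of the actual and of ideal data. None of this is used here. Whatever the preliminary estimates are, the adjusted regression function is $f$ plus two steps, and two steps affect a bounded number of blocks at each level. A deterministic inequality for one block therefore disposes of the jump. The design is handled by $p$-variation.

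Several earlier papers are close to this one. The design transformation is due to Hall, Park and Turlach (1998). Cai and Brown (1998) showed that wavelet shrinkage tolerates jumps in nonequispaced samples, and Cai and Brown (1999) treated a uniform random design as equispaced. Both papers work with Hölder smoothness and lose a logarithmic factor. Chicken (2003) studied block thresholding for nonequispaced samples. Chesneau (2007) obtained Besov rates for a different block estimator, with a known design density and $s>1/p+1/2$. Kerkyacharian and Picard (2004) impose smoothness on $f\circ F^{-1}$, as we do.

The tools also have precedents. Deterministic thresholding inequalities appear in Delyon and Juditsky (1996) and, for blocks, in Chesneau, Fadili and Starck (2010). The chi-square calibration and the count of blocks follow Cai (1999). The link between $p$-variation and Besov spaces is classical; see Peetre (1976).

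Section 2 defines the estimator and Section 3 states the results. Section 4 contains concluding remarks. The proofs are in Section 5, with the whole of the main argument in Section 5.1.

## 2. The estimator

### 2.1. Wavelets and Besov balls

We use the orthonormal basis on $[0,1]$ of Cohen, Daubechies and Vial (1993), with $r$ continuous derivatives, $r$ vanishing moments and a fixed coarsest level $j_2\ge1$. The scaling functions $\phi_{j_2,k}$ are counted as level $j_2-1$.

For a function $u$, let $u_j$ be the level-$j$ part of its expansion, and let $|u|_{j,p}$ be the $\ell^p$ norm of its level-$j$ coefficients. The ball $B^s_{p,q}(M)$ consists of the $u$ for which the sequence $2^{j(s+1/2-1/p)}|u|_{j,p}$ has $\ell^q$ norm at most $M$. For $0<s<r$ this norm is equivalent to the usual Besov norm. Continuous versions are taken whenever they exist.

### 2.2. Design transformation and preliminary estimators

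Write $X_{(i)}$ for the ordered design points, $Y_{[i]}$ for their responses, and $t_i=i/n$. Let $\hat F$ be the piecewise linear map through $(0,0)$, the points $(X_{(i)},t_i)$ for $i<n$, and $(1,1)$.

Fix a closed interval $Q\subset(0,1)$. We allow any statistics $\hat\theta$ and $\hat\Delta$ such that

$$\hat\theta\in Q,\qquad |\hat\Delta|\le C_0\max_i|Y_i|, \tag{5}$$

and put $\hat\tau=\hat F^{-1}(\hat\theta)$.

The estimators of Park and Kim satisfy (5) at every resolution $2^{j_1}\le n$. Their $\hat\theta$ lies in $Q$ by definition. Their $\hat\Delta$ is a fixed multiple of $2^{j_1}n^{-1}\sum_iY_{[i]}\psi(2^{j_1}(t_i-\hat\theta))$, and this sum has $O(n2^{-j_1})$ nonzero terms.

### 2.3. Binning and block thresholding

Let $Y^*_i=Y_{[i]}-\hat\Delta1_{[\hat\theta,1]}(t_i)$, and choose $m=2^J$ with $m\le n<2m$. The bin $((l-1)/m,l/m]$ contains $\nu_l\in\{1,2\}$ of the $t_i$. Let $W_l$ be the mean of the corresponding $Y_i^*$. The empirical coefficients are the wavelet coefficients of

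$$m^{-1/2}\sum_{l=1}^mW_l\phi_{J,l-1}=\sum_{i=1}^nY_i^*\omega_i, \tag{6}$$

where $\omega_i=m^{-1/2}\phi_{J,l-1}/\nu_l$ for $t_i$ in bin $l$. The integer translates of the interior scaling function sum to one. Hence, for a constant $c$,

$$|\omega_i|\le c,\qquad \omega_i(t)=0\ \text{ if }|t-t_i|>c/n,\qquad \sum_i\omega_i=1\ \text{ on }[c/n,1-c/n]. \tag{7}$$

Divide each level $j_2\le j<J$ into consecutive blocks of length $L=\lfloor\log m\rfloor$, the last possibly shorter. Replace each block $y$ of coefficients by

$$S(y)=(1-\mu^2/|y|^2)_+\,y,\qquad \mu^2=\lambda L\sigma^2/m. \tag{8}$$

Here $|y|$ is the Euclidean norm, and $\lambda=4.50524\ldots$ solves $\lambda-\log\lambda=3$. The scaling coefficients are kept. With $\hat\gamma$ the resulting function, the estimator is

$$\hat g=\hat\gamma\circ\hat F+\hat\Delta1_{[\hat\tau,1]}.$$

**Remark 1** Formula (6) is the orthogonal discrete transform on which BlockJS is defined. Park and Kim identify their rule with BlockJS, but print the coefficients as Riemann sums $m^{-1}\sum_lW_l\psi_{j,k}(x_l)$, with $x_l=(l-\frac12)/m$. These correspond to $\omega_i=(m\nu_l)^{-1}\sum_k\phi_{J,k}(x_l)\phi_{J,k}$, which also satisfies (7). Their noise covariance is at most $\kappa\sigma^2/m$ times the identity, where the constant $\kappa$ bounds the squared norms of the banded matrices $(m^{-1/2}\phi_{J,k}(x_l))$. All results and proofs below hold for these sums if $\sigma^2$ in (8) is replaced by $\kappa\sigma^2$. We make no claim about them without this calibration.

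## 3. Rates of convergence

### 3.1. Upper bounds

The first theorem places the smoothness condition on the function that is actually thresholded.

**Theorem 1** *Assume (2) and (5), and let $F^{-1}$ be Lipschitz. Then, for all large $n$,*

$$\sup_{f:\ f\circ F^{-1}\in B^s_{p,\infty}(M)}E\int_0^1(\hat g-g)^2\,dx\le C\rho_n .$$

*The bound is uniform in $\tau$, in $\Delta$ from a bounded set, and in the statistics satisfying (5).*

A change of variable turns this into the statement of Park and Kim.

**Theorem 2** *Assume (2) and (5), and let $F^{-1}$ be Lipschitz. Then (4) holds for every $M>0$ in each of the following cases:*

*(a) $s<1$, and either $sp>1$ or $q=1$;*

*(b) $s=1$ and $q\le\min(p,2)$;*

*(c) $F$ and $F^{-1}$ belong to the Sobolev space $W^\ell_\infty$ for an integer $\ell>s$.*

Case (c) contains the uniform design for all indices in (2). For $s<1$ it contains every design density bounded away from zero and infinity.

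### 3.2. Lower bounds

The next result shows that the rate is exact in case (c), and that (4) fails without restrictions.

**Proposition 3** *Assume (2) and (5), and fix $M>0$, $\tau$ and $\Delta$.*

*(i) In case (c) of Theorem 2, the supremum in (4) is of exact order $\rho_n$.*

*(ii) If $s>1$, there are a linear $f\in B^s_{p,q}(M)$ and a continuous design density with values in $[2/3,2]$ for which the risk is at least a positive multiple of $n^{-2/3}(\log n)^{-4}$ for large $n$. Thus (4) fails.*

*(iii) If $sp=1$ and $q>1$, there is a design with Lipschitz $F^{-1}$ for which the supremum in (4) is infinite for every large $n$, even when restricted to smooth $f$.*

## 4. Concluding Remarks

For indices in (2) with $s\ne1$, the bound (4) holds for all designs with Lipschitz $F^{-1}$ if and only if condition (a) holds. The only indices for which we leave this question open are $s=1$, $p>1$, $q>\min(p,2)$. They are covered by (c) when the design is smooth.

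Condition (5) allows $\hat\Delta=0$. Removing the jump is therefore not needed for the global rate, although the simulations of Park and Kim show its value near the jump. Their results on locating a change point and on pointwise risk are neither used nor reproved here.

## 5. Proofs

We write $a\lesssim b$ for $a\le Cb$, with $C$ uniform in the sense of Theorem 1, and take $n$ large. The $L^2[0,1]$ norm is $\|\cdot\|$, and $u_B$ is the vector of coefficients of $u$ in a block $B$. The size and localization of the wavelets give, for $1\le p\le\infty$,

$$\|u_j\|_p+2^{-j}\|u_j'\|_p\lesssim2^{j(1/2-1/p)}|u|_{j,p}\lesssim\|u\|_p. \tag{9}$$

### 5.1. Proof of Theorem 1

Hölder's inequality reduces $p>2$ to $p=2$, so let $p\le2$. Put $\gamma=f\circ F^{-1}$ and $\beta=s+1/2-1/p\ge1/2$. Then

$$|\gamma|_{j,2}\le|\gamma|_{j,p}\lesssim2^{-j\beta}\le2^{-j/2}. \tag{10}$$

The variables $U_i=F(X_{(i)})$ are uniform order statistics. Define the sampling operator $Tu=\sum_iu(U_i)\omega_i$. By (7), for $t\in[c/n,1-c/n]$ and any number $a$,

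$$|Tu(t)-a|\lesssim\max\{|u(U_i)-a|:|t_i-t|\le c/n\}. \tag{11}$$

Also $\sup|Tu|\lesssim\sup|u|$ and $\|Tu\|_p^p\lesssim n^{-1}\sum_i|u(U_i)|^p$. For nonrandom $u$, therefore,

$$E\|Tu\|_p^p\lesssim\|u\|_p^p. \tag{12}$$

Put

$$v=\Delta1_{[F(\tau),1]}-\hat\Delta1_{[F(\hat\tau),1]},\qquad h=\gamma+v .$$

Since $\hat\theta\le t_{n-1}$, we have $t_i\ge\hat\theta$ exactly when $X_{(i)}\ge\hat\tau$. Thus $Y_i^*=h(U_i)+e_i$, where the reordered errors $e_i$ are independent $N(0,\sigma^2)$. The function (6) is $Th+z$, with $z=\sum_ie_i\omega_i$. We first bound

$$d=\hat\gamma-Th,$$

and then return to the original scale.

*Step 1: thresholding and the jump.* From (8), $|S(y)-y|\le\mu$ and $|S(y)|\le2(|y|-\mu)_+$. For any vectors $a$ and $b$, use the first inequality if $|a|>\mu$ and the second otherwise. This gives

$$|S(a+b)-a|\le3\min(|a|,\mu)+2(|b|-\mu)_+ . \tag{13}$$

We take $a=(Th)_B$ and $b=z_B$. Their dependence is irrelevant, because (13) is deterministic.

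The vector $z_B$ is centered Gaussian with covariance at most $(\sigma^2/m)I$, so $m|z_B|^2/\sigma^2$ is stochastically smaller than $\chi_L^2$. For $x>1$ and $\alpha=(1-1/x)/2$,

$$E\exp\{\alpha(\chi^2_L-xL)\}=\exp\{-L(x-1-\log x)/2\}. \tag{14}$$

At $x=\lambda$ the right side is $e^{-L}\le e/m$. Since $y_+\le e^{\alpha y}/\alpha$,

$$E(|z_B|-\mu)_+^2\le E(|z_B|^2-\mu^2)_+\lesssim n^{-2}.$$

By (7), $Tv$ is locally constant outside four intervals of length $O(1/n)$. It therefore has $O(1)$ nonzero coefficients at each level $j<J$. So $(Th)_B=(T\gamma)_B$ except in $O(1)$ blocks per level, and in those blocks the minimum in (13) is at most $\mu$. Summing over the blocks of level $j$ gives

$$E|d|_{j,2}^2\lesssim ER_j+\frac{\log n}{n},\qquad R_j=\sum_{B\text{ at level }j}\min(|(T\gamma)_B|^2,\mu^2). \tag{15}$$

At the scaling level this holds with $R_j=0$. The jump no longer appears on the right.

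*Step 2: two properties of sampling.* Define the $p$-variation norm

$$V_p(u)=\sup|u|+\sup_{x_0<\dots<x_N}\Big(\sum_i|u(x_i)-u(x_{i-1})|^p\Big)^{1/p}.$$

Intervals $I_k$ with bounded overlap split into boundedly many disjoint families. Hence, with $\operatorname{osc}(u,I)=\sup_Iu-\inf_Iu$,

$$\sum_k\operatorname{osc}(u,I_k)^p\lesssim V_p(u)^p. \tag{16}$$

The first property is that, for every realization of the design,

$$|Tu|_{j,p}\lesssim2^{-j/2}V_p(u),\qquad\text{while}\qquad V_p(u_j)\lesssim2^{j/2}|u|_{j,p}. \tag{17}$$

For the first bound only $j<J$ matters. Suppose $\psi_{j,k}$ is supported in $[c/n,1-c/n]$. Let $I_k$ be the interval spanned by the $U_i$ whose $t_i$ is within $c/n$ of this support. By (11) and $\int\psi_{j,k}=0$,

$$|\langle Tu,\psi_{j,k}\rangle|\lesssim2^{-j/2}\operatorname{osc}(u,I_k).$$

The $I_k$ have bounded overlap because the $U_i$ increase and $2^j\le n$, so (16) applies. Each of the other $O(1)$ coefficients is $\lesssim2^{-j/2}\sup|u|$. For the second bound, each increment of $u_j$ involves $O(1)$ wavelets, and $V_p(\psi_{j,k})\lesssim2^{j/2}$.

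The second property is that, for nonrandom $u\in C^1[0,1]$,

$$E\|Tu-u\|^2\lesssim(\|u\|^2+\|u'\|^2)/n. \tag{18}$$

Indeed, let $D=c/n+\max_i|U_i-t_i|$. The inequality $P(\max_i|U_i-t_i|>x)\le Ce^{-2nx^2}$ of Dvoretzky, Kiefer and Wolfowitz (1956) gives $ED^2\lesssim1/n$. On $[c/n,1-c/n]$, (11) gives

$$|Tu(t)-u(t)|\lesssim\int_{|y-t|\le D}|u'(y)|\,dy,$$

and the right side has $L^2$ norm at most $2D\|u'\|$. On the two end intervals use $\sup|u|\le\|u\|+\|u'\|$.

*Step 3: the rate.* Put $K=n\rho_n$ and $j_*=\lfloor\log_2K\rfloor$. Counting blocks,

$$\sum_{j<j_*}R_j\lesssim\mu^2(K/L+\log n)\lesssim\rho_n .$$

Write $\gamma=u+w$ with $u=\sum_{j<j_*}\gamma_j$. The function $u$ has no coefficients at levels $j\ge j_*$, and $\min(x^2,\mu^2)\le\mu^{2-p}x^p$ for $x\ge0$. As the $\ell^2$ norm is at most the $\ell^p$ norm,

$$\sum_{j\ge j_*}R_j\le2\|Tu-u\|^2+2\mu^{2-p}\sum_{j\ge j_*}|Tw|_{j,p}^p. \tag{19}$$

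By (9) and (10), $\|u\|+\|u'\|\lesssim K^{1/2}$. So (18) bounds the mean of the first term by $CK/n=C\rho_n$.

For the second term, consider one level $j'$ of $w$. Using (17) when $j'\le j$, and (9) and (12) when $j'>j$, we get

$$\big(E|T\gamma_{j'}|_{j,p}^p\big)^{1/p}\lesssim|\gamma|_{j',p}\min\big(2^{(j'-j)/2},\,2^{(j'-j)(1/2-1/p)}\big)\lesssim2^{-j'\beta}\,2^{(j'-j)/4}.$$

Sum over $j'\ge j_*$ by Minkowski's inequality; (12) justifies passing to the limit. Since $\beta\ge1/2$,

$$\big(E|Tw|_{j,p}^p\big)^{1/p}\lesssim K^{-\beta}2^{-(j-j_*)/4}.$$

The second term of (19) thus has mean $\lesssim(\log n/n)^{1-p/2}K^{-\beta p}$, which equals $\rho_n$ by (3). With (15), this proves

$$E\|d\|^2\lesssim\rho_n. \tag{20}$$

*Step 4: return to the original scale.* Logarithmic factors are harmless in this step, and of (10) we use only $|\gamma|_{j,2}\lesssim2^{-j/2}$. Put $\bar\gamma=\sum_{j<J}\gamma_j$ and $\tilde\gamma=\gamma-\bar\gamma$. By (9) and (17),

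$$V_2(\bar\gamma)\lesssim\log n,\qquad E\sum_i\tilde\gamma(U_i)^2=n\|\tilde\gamma\|^2\lesssim1,\qquad\|\gamma\|_4\lesssim1. \tag{21}$$

Hence $Z=\max_i(|g(X_i)|+|\varepsilon_i|)$ satisfies $EZ^2\lesssim\log^2n$ and $EZ^4\lesssim n$. By (5), $EV_2(v)^2\lesssim\log^2n$. By (12) and (17) with $p=2$, we have $ER_j\le E|T\gamma|^2_{j,2}\lesssim2^{-j}\log^2n$ for $j<J$. Then (15) and (17) give

$$EV_2(d)^2\lesssim J\sum_{j<J}2^jE|d|_{j,2}^2\lesssim\log^4n. \tag{22}$$

Let $H=F\circ\hat F^{-1}$, so that $H(t_i)=U_i$ for $i<n$. Since $\hat g-g=\hat\gamma\circ\hat F-h\circ F$,

$$\int(\hat g-g)^2\,dF=\int\{d+(Th-h\circ H)\}^2\,dH. \tag{23}$$

Put $\delta=\lceil40\log n\rceil/n$. Partition $[0,1]$ at grid points into intervals $I$ with $\delta\le|I|\le2\delta$. Let $A$ be the event that $|I|/2\le|H(I)|\le2|I|$ for all of them. Each $|H(I)|$ is distributed as the uniform order statistic of rank $n|I|$ or $n|I|+1$. The binomial Chernoff bounds give $P(A^c)\le2ne^{-n\delta/6}\le n^{-5}$.

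For $t,t'\in I$ we have $d(t)^2\le2d(t')^2+2\operatorname{osc}(d,I)^2$. Average one variable under $dH$ and the other under Lebesgue measure, and use (16). On $A$ this yields

$$\int d^2\,dH\lesssim\|d\|^2+\delta V_2(d)^2,\qquad\|d\|^2\lesssim\int d^2\,dH+\delta V_2(d)^2. \tag{24}$$

Next let $\bar h=\bar\gamma+v$. By (11), on each $I$ other than the first and last, $|T\bar h-\bar h\circ H|$ is at most a constant times the oscillation of $\bar h\circ H$ over $I$ and its two neighbors. On the first and last it is $\lesssim\sup|\bar h|$. Also $V_2(\bar h\circ H)=V_2(\bar h)$, and on $A$ the support of each $\omega_i$ has $dH$-measure $O(\delta)$. Therefore, on $A$,

$$\int(Th-h\circ H)^2\,dH\lesssim\delta V_2(\bar h)^2+\delta\sum_i\tilde\gamma(U_i)^2+\|\tilde\gamma\|^2. \tag{25}$$

The right side has mean $\lesssim n^{-1}\log^3n$.

Finally, shrinkage gives $\|\hat\gamma\|\le\|Th+z\|\lesssim Z$, and so $\|\hat\gamma\|_\infty\lesssim n^{1/2}Z$. Both $\|d\|^2$ and (23) are thus $\lesssim1+nZ^2$. By the Cauchy–Schwarz inequality, $A^c$ contributes $O(1/n)$ to their means. Combining (22)–(25),

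$$E\int(\hat g-g)^2\,dF+\frac{\log^5n}{n}\ \asymp\ E\|d\|^2+\frac{\log^5n}{n}. \tag{26}$$

Since $F^{-1}$ is Lipschitz, $dx\lesssim dF$. The theorem follows from (20) and (26). ∎

### 5.2. Proof of Theorem 2

It suffices to show that $f\circ G$, with $G=F^{-1}$, stays in a fixed ball of $B^s_{p,\infty}$. As before we may take $p\le2$. For $1/p<s<1$ this change of variable is due to Bourdaud and Sickel (1999); see Ikeda, Ishikawa and Taniguchi (2023) for higher smoothness. We include a proof.

For $j\ge j_2$,

$$|\langle u\circ G,\psi_{j,k}\rangle|\lesssim2^{-j/2}\operatorname{osc}(u,I_k),$$

where $I_k$ is the image under $G$ of the supporting interval of $\psi_{j,k}$. The $I_k$ have bounded overlap and length $O(2^{-j})$. By (16) and by Hölder's inequality, respectively,

$$|u\circ G|_{j,p}\lesssim2^{-j/2}V_p(u),\qquad|u\circ G|_{j,p}\lesssim2^{-j(3/2-1/p)}\|u'\|_p. \tag{27}$$

In case (a), $\sum_jf_j$ converges uniformly to $f$. Put $a_j=2^{j\beta}|f|_{j,p}$. Applying (27) to each $f_{j'}$, with (9) and (17), gives

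$$2^{j\beta}|f\circ G|_{j,p}\lesssim\sum_{j'\le j}2^{-(j-j')(1-s)}a_{j'}+\sum_{j'>j}2^{-(j'-j)(s-1/p)}a_{j'}\lesssim M.$$

In case (b), use the second bound in (27) and the embedding $B^1_{p,p}\subset W^1_p$, valid for $1\le p\le2$. In both cases the scaling coefficients are $\lesssim\sup|f|\lesssim M$.

In case (c), composition with $G$ or with $F$ is bounded on $L^p$ and on $W_p^\ell$, by the chain rule. It is therefore bounded on the real interpolation space $(L^p,W^\ell_p)_{s/\ell,q}=B^s_{p,q}$, for all $1\le p,q\le\infty$. For this identity and the preceding embedding, see Bergh and Löfström (1976, Chapter 6); they pass to $[0,1]$ by extension and restriction. ∎

### 5.3. Proof of Proposition 3

Parts (i) and (ii) follow from one inequality. Suppose that $F$ is also Lipschitz, and that $\gamma\in C^1$ satisfies $|\gamma|_{j',2}\lesssim2^{-j'/2}$ for all $j'$. Let $j\ge j_2$ be a level with $2^j\le\sqrt n$ at which every block has $|\gamma_B|\le\mu/20$. We claim that

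$$|\gamma|_{j,2}^2\lesssim E\|\hat g-g\|^2+(\|\gamma'\|^2+\log^5n)/n. \tag{28}$$

By (14) with $x=0.81\lambda$, we have $P(|z_B|>0.9\mu)\lesssim n^{-0.6}$. So, with probability at least $1/2$, all blocks of level $j$ have $|z_B|\le0.9\mu$.

On this event consider a block with $(Tv)_B=0$. Either $|(T\gamma-\gamma)_B|\ge|\gamma_B|$, or $|(T\gamma)_B|\le\mu/10$. In the second case the block is set to zero and $d_B=-(T\gamma)_B$. In both cases

$$|\gamma_B|\le|d_B|+|(T\gamma-\gamma)_B|.$$

Only $O(1)$ blocks have $(Tv)_B\ne0$. Hence, on the event,

$$|\gamma|_{j,2}^2\lesssim\|d\|^2+\|T\gamma-\gamma\|^2+\mu^2.$$

Taking expectations and using (18), (26) and $dF\lesssim dx$ proves (28).

(i) Take $\gamma$ with coefficients only at level $j_*$, and let $\eta>0$ be a small constant. If $p\ge2$, set all these coefficients equal to $\eta n^{-1/2}$. If $p<2$, set one coefficient in each block equal to $\eta(L/n)^{1/2}$ and the others to zero.

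The $B^s_{p,q}$ norm of $\gamma$ is $O(\eta)$. So, for small $\eta$, Section 5.2 gives $f=\gamma\circ F\in B^s_{p,q}(M)$, and also $|\gamma_B|\le\mu/20$. Moreover $\|\gamma\|^2\asymp\rho_n$ and $\|\gamma'\|^2\lesssim K^2\rho_n$. Since $s>1/2$, we have $K^2=o(n)$, and (28) gives the lower bound.

(ii) Define

$$G(t)=t+\eta\sum_{j\ge j_2}j^{-2}2^{-3j/2}\sum_k\psi_{j,k}(t),$$

where the inner sum is over the wavelets supported in $(0,1)$. For small $\eta$, $G$ is $C^1$, fixes $0$ and $1$, and satisfies $1/2\le G'\le3/2$. Take $F=G^{-1}$ and $f(x)=ax$. Since $r\ge2$, linear functions have only scaling coefficients, and $f\in B^s_{p,q}(M)$ for small $a>0$.

Here $\gamma=aG$ has a bounded derivative. At a level with $2^j\asymp n^{1/3}$, its blocks have norm $o(\mu)$, while

$$|\gamma|_{j,2}^2\asymp j^{-4}2^{-2j}\asymp n^{-2/3}(\log n)^{-4}.$$

Now apply (28). The conclusion contradicts (4), because $2s/(1+2s)>2/3$.

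(iii) Let $n_i=2^{2^i}$, and let $\mathcal C$ be the set of sums $\sum_{i\ge1}b_i2^{-n_i}$ with $b_i\in\{0,1\}$. For $j\ge4$, it is covered by at most $\log_2j$ intervals of length $2^{-j}$. Let the design law be the average of Lebesgue measure and the atomless law on $\mathcal C$ given by independent fair digits $b_i$. Then $F^{-1}$ is Lipschitz with constant $2$.

Mollifying the indicator of the $2^{-j}$-neighborhood of $\mathcal C$ gives a smooth $\zeta_j$ that equals $1$ on $\mathcal C$ and satisfies

$$\|\zeta_j\|_p+4^{-j}\|\zeta_j''\|_p\lesssim2^{-j/p}\log j .$$

As $s=1/p\le1$, its second $L^p$ modulus of smoothness at $2^{-j'}$, multiplied by $2^{j's}$, is $\lesssim2^{-s|j-j'|}\log j$. By Young's inequality for sequences, $N^{-1}\sum_{N<j\le2N}\zeta_j$ has $B^s_{p,q}$ norm $\lesssim N^{1/q-1}\log N$, which tends to zero. Thus, for every $a>0$, the ball contains a smooth $f$ equal to $a$ on $\mathcal C$. The norm $\|g\|$ is bounded over the ball.

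Fix a large $n$. With probability $2^{-n}$ all design points lie in $\mathcal C$. On this event, (7) and $|S(y)-y|\le\mu$ give

$$|\hat g-a|\le C_n(1+\max_i|\varepsilon_i|)$$

on all but $O(1)$ of the intervals $[X_{(i-1)},X_{(i)}]$, with $C_n$ independent of $a$. Consequently, on the same event,

$$\|\hat g\|^2\ge\min_i(X_{(i)}-X_{(i-1)})\,\big(a-C_n(1+\max_i|\varepsilon_i|)\big)_+^2 .$$

Letting $a\to\infty$ shows that the risk is unbounded. ∎

## References

Bergh, J., Löfström, J., 1976. Interpolation Spaces: An Introduction. Springer-Verlag, Berlin.

Bourdaud, G., Sickel, W., 1999. Changes of variable in Besov spaces. Math. Nachr. 198, 19–39.

Cai, T. T., 1999. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. Ann. Statist. 27, 898–924.

Cai, T. T., Brown, L. D., 1998. Wavelet shrinkage for nonequispaced samples. Ann. Statist. 26, 1783–1799.

Cai, T. T., Brown, L. D., 1999. Wavelet estimation for samples with random uniform design. Statist. Probab. Lett. 42, 313–321.

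Chesneau, C., 2007. Wavelet block thresholding for samples with random design: a minimax approach under the $L^p$ risk. Electron. J. Statist. 1, 331–346.

Chesneau, C., Fadili, J., Starck, J.-L., 2010. Stein block thresholding for image denoising. Appl. Comput. Harmon. Anal. 28, 67–88.

Chicken, E., 2003. Block thresholding and wavelet estimation for nonequispaced samples. J. Statist. Plann. Inference 116, 113–129.

Cohen, A., Daubechies, I., Vial, P., 1993. Wavelets on the interval and fast wavelet transforms. Appl. Comput. Harmon. Anal. 1, 54–81.

Delyon, B., Juditsky, A., 1996. On minimax wavelet estimators. Appl. Comput. Harmon. Anal. 3, 215–228.

Dvoretzky, A., Kiefer, J., Wolfowitz, J., 1956. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. Ann. Math. Statist. 27, 642–669.

Hall, P., Park, B. U., Turlach, B. A., 1998. A note on design transformation and binning in nonparametric curve estimation. Biometrika 85, 469–476.

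Ikeda, M., Ishikawa, I., Taniguchi, K., 2023. Boundedness of composition operators on higher order Besov spaces in one dimension. arXiv:2302.00811.

Kerkyacharian, G., Picard, D., 2004. Regression in random design and warped wavelets. Bernoulli 10, 1053–1105.

Park, C., Kim, W.-C., 2006. Wavelet estimation of a regression function with a sharp change point in a random design. J. Statist. Plann. Inference 136, 2381–2394.

Peetre, J., 1976. New Thoughts on Besov Spaces. Duke University Mathematics Series, Durham.

Wang, Y., 1995. Jump and sharp cusp detection by wavelets. Biometrika 82, 385–397.
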